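\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\De}{\mathrm{De}}
\newcommand{\ee}{\mathrm{e}}

\title{Optimal Experiment Design for Causal Discovery Beyond Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the non-adaptive choice of $m$ single-variable interventions that leave as few causal edges unoriented as possible, in the worst case or on average. Ghassami, Salehkaleybar and Kiyavash approximated this loss within a factor $O(\Delta m^{0.42})$ on trees of maximum degree $\Delta$, and later solved the minimax problem on trees exactly. We treat all structures of bounded clique number, with no restriction on degrees or on the number of triangles. For these we give an exact polynomial-time algorithm in the minimax setting and a fully polynomial approximation scheme in the Bayesian setting. Without a bound on the clique number, we prove that both losses are NP-hard to approximate within $n^{1/2-\delta}$, where $n$ is the number of variables. In contrast, we show that the worst-case number of oriented edges, which is not submodular, can be approximated within an absolute constant on every structure.
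\end{abstract}

\section{Introduction}

A causal directed acyclic graph (DAG) records which variables of a system directly influence which others. In general, observational data determine this graph only up to Markov equivalence, and the remaining edge directions have to be found by intervening. An experimenter who can afford $m$ interventions, each on one variable and all chosen in advance, will usually have to leave some edges unoriented. We call the number of these edges the \emph{loss}, and the number of newly oriented edges the \emph{gain}. Either can be evaluated for the least favorable DAG (the minimax setting) or averaged over a prior (the Bayesian setting).

\citet{gsk17} introduced this problem. Their ProBal algorithm approximates the optimal loss on trees of maximum degree $\Delta$ within a factor $\rho=O(\Delta m^{0.42})$, in the minimax setting and under the uniform prior. To our knowledge, all later guarantees for the loss or for the worst-case gain under a general budget are also confined to trees and forests. This leaves two questions:
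\begin{enumerate}
\item On which structures can the loss be minimized, or nearly minimized, efficiently?
\item What can be guaranteed in the worst case when the structure is arbitrary?
\end{enumerate}

\textbf{Contributions.}
Let $G$ be the graph of edges left undirected by the observational test, $n$ its order, and $\omega$ its clique number. Note that $\omega-1$ is at most the largest number of parents of a variable.

In Section~\ref{sec:opt} we show that, for every fixed $\omega$, polynomial time suffices to achieve $\rho=1$ in the minimax setting and $\rho=1+\epsilon$ in the Bayesian setting (Theorem~\ref{thm:main}). This covers every bounded degree graph, as well as graphs with hubs of any degree. The Bayesian result holds for a family of priors that contains the uniform prior and, on trees, every positive rational prior. The division of the budget among the components of $G$ is optimized as well.

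In Section~\ref{sec:alg} we drop all assumptions on $G$ and give a polynomial-time algorithm whose worst-case gain is at least $1/16$ of the optimum (Theorem~\ref{thm:gain}). It rests on a Helly-type property: a set of edges that can stay unoriented under each intervention separately can stay unoriented under all of them together.

In Section~\ref{sec:hard} we show that Theorem~\ref{thm:main} does not extend to all graphs unless $\mathrm{P}=\mathrm{NP}$. Neither loss can be approximated within $n^{1/2-\delta}$, and the worst-case gain cannot be approximated within $1-1/\ee+\delta$ (Theorem~\ref{thm:hard}).

\textbf{Related Work.}
The closest work is \citet{gsk19}, which solves the minimax problem exactly when the components of $G$ are trees. On a tree with the uniform prior, the Bayesian problem coincides with the critical node problem, which \citet{disumma} solve by dynamic programming. For general graphs, \citet{gskb18} show that the \emph{average} gain is submodular, so that the greedy algorithm attains a fraction $1-1/\ee$ of its optimum. The sampling needed for this can be done in polynomial time \citep{wbl}. That guarantee implies no ratio for the loss or for the worst-case gain. For bounded $\omega$, Theorem~\ref{thm:main} also raises it to $1-\epsilon$.

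\citet{hb14} solve the minimax problem for $m=1$. \citet{cs23} show that, for a known DAG, the interventions that orient a given edge form a path in the Hasse diagram. Our Lemma~\ref{lem:single} is a variant of their description. Complete identification, as opposed to learning under a budget, is studied by \citet{egs05}, \citet{skdv15} and \citet{lkdv18}, among others. The last of these proves NP-hardness for a version with vertex costs. Algorithmic ideas taken from other areas are credited where they are used.

\section{Model Description}

\subsection{Preliminaries}

We make the usual assumptions of faithfulness, absence of latent variables, and exact knowledge of the observational and interventional distributions. The edges left undirected by the observational test form a chordal graph $G=(V,E)$, which need not be connected. We write $N(x)$ for the set of neighbors of $x$, put $N[x]=N(x)\cup\{x\}$, and identify an edge with its set of two ends.

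\begin{definition}
A v-structure is a pair of edges $a\to c\leftarrow b$ with $a,b$ nonadjacent. We denote by $\D=\D(G)$ the set of acyclic orientations of $G$ without v-structures.
\end{definition}

The DAGs consistent with the observations correspond bijectively to the members of $\D$, and every chordal graph can occur as $G$. Suppose that we intervene separately on each vertex of $\I\subseteq V$. Then two members of $\D$ remain indistinguishable if and only if they agree on all edges that meet $\I$ \citep[Theorem~10]{hb12}.

\begin{definition}
An edge is resolved for $(\I,D)$ if it has the same direction in all members of $\D$ indistinguishable from $D$. The set of resolved edges is $R(\I,D)$. The essential graph of $(\I,D)$ is obtained from $D$ by making all other edges undirected. Its chain components are the components of $(V,E\setminus R(\I,D))$.
\end{definition}

We use the following facts from \citet[Proposition~16 and Theorem~18]{hb12}.
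\begin{itemize}
\item[(E1)] The essential graph has no partially directed cycle, that is, no cycle that contains a directed edge and traverses all its directed edges forward. In particular, all edges inside a chain component are unresolved.
\item[(E2)] It has no induced subgraph $a\to b-c$, and every edge meeting $\I$ is resolved.
\item[(E3)] If $u\to v$ is resolved, then it meets $\I$, or there is a resolved edge $p\to u$ with $p,v$ nonadjacent, or there are resolved edges $u\to c\to v$.
\item[(E4)] Keeping the resolved edges and orienting each chain component $Q$ by an arbitrary member of $\D(G[Q])$ gives a member of $\D$.
\end{itemize}
Here (E3) is their strong protection condition, whose other two configurations contain v-structures. We also use the fact that lexicographic breadth-first search on a chordal graph, which may begin with any clique in any order, yields a topological order of a member of $\D$ \citep{rtl}. Hence:
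\begin{itemize}
\item[(E5)] The parent sets $\Pa(x)$ that occur in $\D$ are exactly the cliques contained in $N(x)$, including the empty set.
\end{itemize}

\subsection{Problem Definition}

Define $l(\I,D)=|E\setminus R(\I,D)|$. For a prior $P$ on $\D$, the minimax and Bayesian losses are
\[
L_W(\I)=\max_{D\in\D}l(\I,D),\qquad L_P(\I)=\sum_{D\in\D}P(D)\,l(\I,D).
\]
The corresponding gains are $g_W=|E|-L_W$ and $g_P=|E|-L_P$. We optimize over $|\I|\le m$, where $1\le m\le n$ is part of the input, and we denote optimal values by a star.

\begin{definition}
A product prior has the form $P(D)\propto\prod_{u\to v\in D}\theta(u,v)$, where the weights $\theta(u,v)$ are positive integers.
\end{definition}

\begin{remark}
The choice $\theta\equiv1$ gives the uniform prior. On a tree, a member of $\D$ is determined by its root $r$, and $\theta(u,v)=\pi(u)$ gives it weight $\pi(r)\prod_v\pi(v)^{\deg(v)-1}$. So every positive rational prior on the root is a product prior.

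If the root lies in a component $C$ of $G-\I$, the loss on a tree is $|C|-1$. \citet{gsk17} analyze the surrogate $|C|$. For $|\I|=m<n$, this adds $1$ to the minimax loss and $(n-m)/n$ to the uniform Bayesian loss. Our ratios therefore hold for their objective as well.
\end{remark}

Let $\De(x)$ be the set of descendants of $x$. Every vertex counts as its own descendant and ancestor.

\begin{lemma}\label{lem:desc}
In every $D\in\D$, the set $\De(x)$ is the component of $G-\Pa(x)$ containing $x$.
\end{lemma}
\begin{proof}
The set $\De(x)$ is connected and avoids $\Pa(x)$. Let $y\notin\De(x)$ be adjacent to $w\in\De(x)$. Then $y\to w$. If $w\ne x$, the predecessor of $w$ on a directed path from $x$ is adjacent to $y$, since there is no v-structure. Walking back along the path gives $y\in\Pa(x)$.
\end{proof}

\begin{definition}
Given an orientation, a set of marked edges and a set $\I$, an edge $u\to v$ is forced if one of the following holds:
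\begin{itemize}
\item[(F0)] $u\in\I$ or $v\in\I$;
\item[(F1)] there is a marked edge $p\to u$ with $p,v$ nonadjacent;
\item[(F2)] there are marked edges $u\to c\to v$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:local}
For $D\in\D$, there is exactly one marking in which the marked edges are precisely the forced edges, namely $R(\I,D)$. The head of every resolved edge has an ancestor in $\I$.
\end{lemma}
\begin{proof}
The marking $R(\I,D)$ has the stated property by (E1)--(E3). Fix a topological order. Sort the edges by increasing head, and break ties by decreasing tail. Whether an edge is forced depends only on the marks of earlier edges. Both uniqueness and the last claim follow by induction along this order.
\end{proof}

\section{Optimal Solution}\label{sec:opt}

Once $G$ has triangles, a DAG is no longer determined by its root, and the loss is no longer the size of one component of $G-\I$. Moreover, a single set $\I$ must serve up to exponentially many DAGs. We therefore summarize a partial design by a vector that describes its performance against all partial DAGs at once. The coordinates of this vector are boundary types, of the kind that is standard for tree decompositions \citep{als}.

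\begin{definition}
A piece is a pair $(W,\beta)$ with $\beta\subseteq W\subseteq V$ such that no vertex of $W\setminus\beta$ has a neighbor outside $W$.
\end{definition}

We build pieces by three operations.
\begin{itemize}
\item \emph{Start} creates a piece $(\beta,\beta)$.
\item \emph{Forget} passes from a piece $(W,\beta)$ to a piece $(W,\beta')$ with $\beta'\subseteq\beta$.
\item \emph{Join} combines pieces $(W_1,\beta_1)$ and $(W_2,\beta_2)$ with $W_1\cap W_2=\beta_2\subseteq\beta_1$ into $(W_1\cup W_2,\beta_1)$.
\end{itemize}
A clique tree of $G$ is a tree decomposition of width $\omega-1$. By \citet{bh98}, it can be converted, in linear time for fixed $\omega$, into a rooted binary tree decomposition with $O(n)$ nodes, depth $O(\log n)$ and bags of size at most $3\omega$. At each node we start with its bag. For each child, we forget the boundary of the child's piece down to the intersection of the two bags, and then join. A final forget at the root produces $(V,\emptyset)$. This gives a tree of $s=O(n)$ operations with $h=O(\log n)$ levels, in which $|\beta|\le3\omega$ throughout.

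\begin{definition}
Let $(W,\beta)$ be a piece and $J\subseteq W$. A labeling directs every edge of $G[W]$ and marks some of them. Forcing is evaluated within $G[W]$, with $J$ in place of $\I$. An edge is pending if it is marked but not forced. The labeling is $J$-admissible if it has no directed triangle and no v-structure, all forced edges are marked, and all pending edges have their tails in $\beta$.

The type of an admissible labeling records, for each edge inside $\beta$, its direction and whether it is unmarked, pending or forced. It also records, for each $u\in\beta$, which of four kinds of neighbors $u$ has in $W\setminus\beta$: a parent, a parent along a marked edge, a child along an unmarked edge, and a child along a pending edge.
\end{definition}

There are $T=2^{O(\omega^2)}$ types. An orientation of a chordal graph without directed triangles is acyclic, because a shortest directed cycle has no chord. So by Lemma~\ref{lem:local}, the $\I$-admissible labelings of $(V,\emptyset)$ are exactly the pairs $(D,R(\I,D))$ with $D\in\D$.

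\begin{lemma}\label{lem:types}
In a forget or a join, an admissible labeling of the output restricts to admissible labelings of the inputs, with $J$ restricted accordingly. Conversely, the types of admissible labelings of the inputs determine whether they combine into an admissible labeling of the output and, if so, its type. This rule does not depend on $J$.
\end{lemma}
\begin{proof}
A forget only adds the requirement that no pending edge has its tail in $\beta\setminus\beta'$. This requirement and the new type can both be read from the old type.

Consider a join. An edge that is forced in a restriction is forced in the whole labeling. If the tail of an edge lies in $W_i\setminus\beta_i$, then all neighbors of the tail lie in $W_i$, so the converse holds for that edge too. Such a tail is not in $\beta_1$. Hence restrictions of admissible labelings are admissible.

Now take admissible labelings of the two inputs. Their types show whether their directions and marks agree inside $\beta_2$. Suppose they do, and put $O_i=W_i\setminus\beta_2$. No edge joins $O_1$ to $O_2$, so every edge and every triangle lies within one input. The induced three-vertex paths that lie within neither input are exactly the paths $o_1-u-o_2$ with $u\in\beta_2$ and $o_i\in O_i$. Consequently:
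\begin{itemize}
\item the union has a v-structure if and only if some $u\in\beta_2$ has parents in both $O_1$ and $O_2$;
\item an edge is forced in the union if and only if it is forced in an input, or it leads from some $u\in\beta_2$ into $O_i$ and $u$ has a marked edge coming from $O_{3-i}$.
\end{itemize}
The types tell which kinds of neighbors each $u\in\beta_2$ has in each $O_i$. So they decide whether a v-structure or an unmarked forced edge appears, and no other violation is possible. They also give the new status of each edge inside $\beta_1$. Finally, the pending edges from a given $u$ into $W_i\setminus\beta_i$ either all become forced or all remain pending, and the types tell which. Thus the new type is determined.
\end{proof}

Call an edge of $G[W]$ \emph{closed} if it is not inside $\beta$. For a labeling $\lambda$, let $\ell(\lambda)$ be the number of unmarked closed edges, and let $w(\lambda)$ be the product of the weights $\theta$ over all closed edges. In a join, the closed edges of the output are the disjoint union of those of the inputs, so $\ell$ adds and $w$ multiplies. In a forget, $\ell$ increases by an amount $\ell_\sigma\ge0$ and $w$ is multiplied by a factor $w_\sigma$, both determined by the input type $\sigma$.

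Let $\Lambda_\tau(J)$ be the set of $J$-admissible labelings of type $\tau$. In the recursions below, sums and maxima range over the input types that produce $\tau$ according to Lemma~\ref{lem:types}, and superscripts indicate the inputs.

\textbf{Bayesian Setting.}
The \emph{profile} of $J$ consists of the numbers $a_\tau=\sum_{\lambda\in\Lambda_\tau(J)}w(\lambda)$ and $b_\tau=\sum_{\lambda\in\Lambda_\tau(J)}w(\lambda)\ell(\lambda)$. It satisfies
\begin{equation}\label{eq:bayes}
\begin{aligned}
\text{join:}\quad&a_\tau=\sum a^1_{\sigma}a^2_{\sigma'},&&b_\tau=\sum\big(a^1_{\sigma}b^2_{\sigma'}+b^1_{\sigma}a^2_{\sigma'}\big),\\
\text{forget:}\quad&a_\tau=\sum w_\sigma a^1_\sigma,&&b_\tau=\sum w_\sigma\big(b^1_\sigma+\ell_\sigma a^1_\sigma\big).
\end{aligned}
\end{equation}
The piece $(V,\emptyset)$ has a single type. There $L_P(J)=b/a$, and $a$ is the normalizing constant of $P$, which does not depend on $J$.

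\textbf{Minimax Setting.}
The profile of $J$ consists of the numbers $c_\tau=\max_{\lambda\in\Lambda_\tau(J)}\ell(\lambda)$, with $\max\emptyset=-\infty$. It satisfies
\begin{equation}\label{eq:mm}
\text{join:}\quad c_\tau=\max\big(c^1_\sigma+c^2_{\sigma'}\big),\qquad
\text{forget:}\quad c_\tau=\max\big(c^1_\sigma+\ell_\sigma\big).
\end{equation}
At $(V,\emptyset)$ we have $L_W(J)=c$.

Algorithm~\ref{alg:profile} keeps one partial design for each \emph{signature}. The signature of $J$ consists of $|J|$, the set $J\cap\beta$, and the rounded profile. Rounding with parameter $\gamma>0$ replaces each positive entry by the largest power of $1+\gamma$ not exceeding it, and $\gamma=0$ means no rounding. Thinning a table in this way is the classical approach to knapsack problems \citep{ik75}. Rounding on decompositions of logarithmic depth was used by \citet{lampis}.

\begin{algorithm}[ht]
\caption{Profile Algorithm}\label{alg:profile}
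\begin{algorithmic}
\STATE {\bf Input:} $G$, $m$, $\gamma$, and in the Bayesian setting $\theta$.
\FOR{each operation, from the leaves upward}
\STATE Start: the candidates are all subsets of $\beta$.
\STATE Forget: the candidates are the sets kept for the input.
\STATE Join: the candidates are all $J_1\cup J_2$ with $J_i$ kept for input $i$ and $J_1\cap\beta_2=J_2\cap\beta_2$.
\STATE Compute exact profiles, by enumeration at a start and by \eqref{eq:bayes} or \eqref{eq:mm} otherwise.
\STATE Among the candidates of size at most $m$, keep one for each signature.
\ENDFOR
\STATE {\bf Output:} the set of least loss kept for $(V,\emptyset)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is a function $f(\omega)=2^{O(\omega^2)}$ such that, for every chordal graph $G$, budget $m$ and $\epsilon\in(0,\frac12]$, the following can be computed.
\begin{itemize}
\item[(a)] A design with $L_W(\I)=L_W^*$, in time $O(n^{f(\omega)})$.
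\item[(b)] A design with $L_W(\I)\le(1+\epsilon)L_W^*$, in time $O\big(nm^2(\epsilon^{-1}\log n)^{f(\omega)}\big)$.
\item[(c)] For a product prior with $\kappa$-bit weights, a design with $L_P(\I)\le(1+\epsilon)L_P^*$, in time $O\big((n\kappa/\epsilon)^{f(\omega)}\big)$. A design with $g_P(\I)\ge(1-\epsilon)g_P^*$ can be found in the same time.
\end{itemize}
\end{theorem}
\begin{proof}
Call two profiles $k$-close if their entries $0$ and $-\infty$ are in the same positions and corresponding positive entries differ by a factor of at most $(1+\gamma)^k$. For a given piece, let $k$ be the number of operations in its subtree in the Bayesian setting, and the number of levels of that subtree in the minimax setting. We claim that for every $J^*\subseteq W$ with $|J^*|\le m$, some kept set has the same size as $J^*$, the same intersection with $\beta$, and a $k$-close profile.

It suffices to find such a candidate with a $(k-1)$-close profile, since sets with equal signatures have $1$-close profiles. At a start, $J^*$ is itself a candidate. At a forget or a join, apply the claim inductively to the restrictions of $J^*$. At a join, the two sets obtained both meet $\beta_2$ in $J^*\cap\beta_2$, so their union is a candidate with the required size and intersection with $\beta_1$. The expressions in \eqref{eq:bayes} have nonnegative coefficients and are linear in each input, so the closeness parameters of the inputs add. In \eqref{eq:mm}, the larger closeness parameter is preserved. This proves the claim.

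Apply the claim at $(V,\emptyset)$ to an optimal design. The output is within a factor $(1+\gamma)^h$ of optimal in the minimax setting, and within $(1+\gamma)^s$ in the Bayesian setting. If each rounded entry takes at most $z$ values, then at most $(m+1)2^{3\omega}z^{2T}$ sets are kept for a piece. A join examines at most the square of this number of candidates, each with $T^{O(1)}$ arithmetic operations. Sets are stored by pointers to their parts.

For (a), take $\gamma=0$, so that $z\le|E|+2$. For (b), take $\gamma=\epsilon/(2h)$, so that $(1+\gamma)^h\le1+\epsilon$ and $z=O(\epsilon^{-1}\log^2n)$. For (c), take $\gamma=\epsilon/(2s)$. The entries are then integers of $O(n^2\kappa)$ bits, so $z=O(n^3\kappa/\epsilon)$. For the gain, let $\ell$ count marked closed edges instead, and output the kept set with the largest $b$. The same claim applies.
\end{proof}

\section{Efficient Learning Algorithm for Arbitrary Structures}\label{sec:alg}

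We now let $G$ be any chordal graph and maximize $g_W$. The greedy analysis for the average gain does not apply, because $g_W$ is not submodular. On the path $1-2-3-4-5$, for example, the designs $\{3\}$, $\{2,3\}$ and $\{3,4\}$ have worst-case gain $3$, while $\{2,3,4\}$ has gain $4$. Our algorithm instead collects small certificates, each of which guarantees one resolved edge whatever the true DAG is.

\begin{definition}
A DAG $D\in\D$ hides $F\subseteq E$ from $\I$ if $F\cap R(\I,D)=\emptyset$. The set $F$ can be hidden from $\I$ if some $D\in\D$ does so. An $x$-conflict is a set of at most five edges that cannot be hidden from $\{x\}$.
\end{definition}

\begin{proposition}\label{prop:helly}
If $F$ can be hidden from $\{x\}$ for every $x\in\I$, then $F$ can be hidden from $\I$.
\end{proposition}
\begin{proof}
We use induction on $|\I|$, over all chordal graphs. If $\I=\emptyset$, no edge is resolved, by Lemma~\ref{lem:local}. Otherwise choose $x\in\I$ and a DAG $D_x$ that hides $F$ from $\{x\}$. Consider the chain components $Q$ of $(\{x\},D_x)$. One of them is $\{x\}$, and each edge of $F$ lies inside one of the others. Let $F_Q$ be the part of $F$ inside $Q$.

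Two members of $\D$ that agree on the edges at $y\in Q$ and differ on an edge inside $Q$ still do so after restriction to $G[Q]$. Hence $F_Q$ can be hidden in $G[Q]$ from each $y\in\I\cap Q$. For $Q\neq\{x\}$ we have $|\I\cap Q|<|\I|$, so by induction some $D_Q\in\D(G[Q])$ hides $F_Q$ from $\I\cap Q$. Substitute the orientations $D_Q$ into $D_x$. By (E4), the result $D$ belongs to $\D$.

For $e\in F_Q$, some $D'_Q\in\D(G[Q])$ agrees with $D_Q$ on the edges meeting $\I\cap Q$ and reverses $e$. Substituting $D'_Q$ for $D_Q$ gives a member of $\D$ that agrees with $D$ on all edges meeting $\I$ and reverses $e$. So $D$ hides $F$ from $\I$.
\end{proof}

It remains to understand a single intervention. For an edge $e=uv$, let $Z_e=N(u)\cap N(v)$, and let $B_e$ be the component of $G-Z_e$ containing $e$.

\begin{lemma}\label{lem:single}
An edge $e$ belongs to $R(\{x\},D)$ if and only if $e$ meets $\De(x)$ and $B_e$ meets $\Pa(x)\cup\{x\}$.
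\end{lemma}
\begin{proof}
We first show that every resolved edge $u\to v$ is the last edge of an induced directed path that starts at an ancestor of $x$. We use induction along the edge order of Lemma~\ref{lem:local}. Under (F0), the edge itself is such a path. Under (F1), append $v$ to the path for $p\to u$. Under (F2), replace $c$ by $v$ in the path for $u\to c$. In this last case, a predecessor $p$ of $u$ on the path is nonadjacent to $c$, and hence to $v$, since otherwise $p\to v\leftarrow c$ would be a v-structure. In both cases, an earlier vertex of the path adjacent to $v$ would lie in $\Pa(u)$ by Lemma~\ref{lem:desc}, although the old path is induced. So the new path is induced.

Let $e$ be resolved. It meets $\De(x)$ by Lemma~\ref{lem:local}. The induced path avoids $Z_e$, so $B_e$ contains an ancestor of $x$. Either this ancestor is $x$, or the connected set $B_e$ meets both $\De(x)$ and its complement. In the latter case $B_e$ meets $\Pa(x)$, by Lemma~\ref{lem:desc}.

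Conversely, let $e$ be unresolved and meet $\De(x)$. Let $Q$ be its chain component and put $U=\bigcup_{q\in Q}\De(q)$. All edges at $x$ are resolved and $x$ has a descendant in $Q$, so (E1) gives $x\notin U$. Therefore $U$ avoids $\Pa(x)\cup\{x\}$. By Lemma~\ref{lem:desc}, a vertex $y\notin U$ with a neighbor in $U$ is a parent of some $q\in Q$. The edge $y\to q$ is resolved because $y\notin Q$. Applying (E2) and (E1) along the undirected edges of $Q$ shows that $y$ is a parent of all of $Q$, so $y\in Z_e$. Hence $B_e\subseteq U$, and $B_e$ avoids $\Pa(x)\cup\{x\}$.
\end{proof}

\begin{definition}
Fix $x$ and an edge $e$ not containing $x$. If $x\in B_e$, then exactly one component $C$ of $G-N[x]$ meets $e$, and we say that $e$ pulls each vertex of $N(x)$ that has a neighbor in $C$. If $x\in Z_e$, we say that $e$ pushes each vertex of $N(x)\cap(B_e\setminus e)$.
\end{definition}

\begin{corollary}\label{cor:single}
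Let $x\notin e$ and $A=\Pa(x)$. If $x\in B_e$, then $e$ is unresolved for $(\{x\},D)$ if and only if $A$ contains all vertices pulled by $e$. If $x\in Z_e$, then $e$ is unresolved if and only if $A\cap B_e$ is $\emptyset$ or $e$. For any other $x$, the edge $e$ is unresolved.
\end{corollary}
\begin{proof}
Let $x\in B_e$, and let $S$ be the set of pulled vertices, so that $e\subseteq C\cup S$. By Lemma~\ref{lem:desc}, $\De(x)$ avoids $C\cup S$ if $S\subseteq A$, and contains $C$ otherwise. Next let $x\in Z_e$. Then $e$ avoids $\De(x)$ if and only if $e\subseteq A$. Since $A$ is a clique, this is equivalent to $A\cap B_e=e$. In the remaining case, $N[x]$ avoids $B_e$. Now apply Lemma~\ref{lem:single}.
\end{proof}

\begin{proposition}\label{prop:test}
A set $F$ can be hidden from $\{x\}$ if and only if
\begin{itemize}
\item[(i)] no edge of $F$ contains $x$;
\item[(ii)] the vertices pulled by edges of $F$ form a clique; and
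\item[(iii)] no path of $F$-edges inside $N(x)$, possibly of length zero, joins a vertex pulled by an edge of $F$ to a vertex pushed by an edge of $F$.
\end{itemize}
\end{proposition}
\begin{proof}
Condition (i) is necessary, so assume it. By Corollary~\ref{cor:single} and (E5), $F$ can be hidden if and only if some clique $A\subseteq N(x)$ contains all pulled vertices, no pushed vertex, and both or neither of the ends of each $F$-edge inside $N(x)$. This implies (ii) and (iii).

Conversely, let $A$ consist of the vertices reachable from pulled vertices along $F$-edges inside $N(x)$. By (iii), we only need to check that $A$ is a clique. The two ends of an $F$-edge inside $A$ have the same closed neighborhood in $G[A]$, since a third vertex adjacent to just one of them would be pushed. So every vertex of $A$ has the same closed neighborhood in $G[A]$ as some pulled vertex. By (ii), $A$ is a clique.
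\end{proof}

In particular, conflicts can be recognized in polynomial time. Algorithm~\ref{alg:pack} repeatedly selects the vertex that contributes the most new disjoint conflicts.

\begin{algorithm}[ht]
\caption{Conflict Packing Algorithm}\label{alg:pack}
\begin{algorithmic}
\STATE {\bf Input:} $G$, $m$.
\STATE $\I=\emptyset$, $E_0=E$.
\FOR{$t=1,\dots,m$}
\STATE For each $x\in V$, find an inclusion-maximal family $\mathcal{C}_t(x)$ of pairwise edge-disjoint $x$-conflicts contained in $E_{t-1}$.
\STATE Choose $x_t$ maximizing $|\mathcal{C}_t(x)|$, and add it to $\I$.
\STATE Obtain $E_t$ from $E_{t-1}$ by removing the edges of all conflicts in $\mathcal{C}_t(x_t)$.
\ENDFOR
\STATE {\bf Output:} $\I$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

The paths in Proposition~\ref{prop:test}(iii) can be long, so a set that contains no conflict may still be impossible to hide. The next lemma shows that ignoring long paths costs only a factor of two. Its proof adapts the maximum-degree pivoting argument of \citet{bxcv} for cluster deletion, which builds on \citet{acn} and \citet{veldt}.

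\begin{lemma}\label{lem:pivot}
If $X\subseteq E$ meets every $x$-conflict for every $x\in\I$, then $g_W(\I)\le2|X|$.
\end{lemma}
\begin{proof}
Put $F=E\setminus X$. Call a vertex \emph{loose} if its neighbors along $F$-edges form a clique in $G$. Begin with $H=(V,F)$, and repeat the following step while $H$ contains a loose vertex. Choose as pivot a vertex $p$ of largest $H$-degree among the loose vertices of $H$. Let the \emph{cluster} $K$ consist of $p$ and its $H$-neighbors. \emph{Discard} every edge of $H$ that joins a loose vertex of $K$ to a vertex outside $K$. Then delete the loose vertices of $K$ from $H$.

Let $F'$ be the set of edges of $F$ that are never discarded. Let $Y$ be the set of edges of $X$ that lie inside some cluster. Throughout, $H$ is an induced subgraph of $(V,F)$. Each cluster is a clique of $G$, and its pivot is joined to its other vertices by edges of $F'$.

\emph{At most $2|Y|$ edges are discarded.}
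A loose vertex $a\in K$ has $H$-degree at most $|K|-1$. So the number of its $H$-neighbors outside $K$ is at most the number of vertices of $K\setminus\{a\}$ that are not its $H$-neighbors. Each of the latter is joined to $a$ by an edge of $Y$. Since $a$ is deleted in this step, an edge of $Y$ is counted at most once from each end.

\emph{If a path in $F'$ has only loose interior vertices, then its ends are joined by a path of at most two $F$-edges.}
Let $a$ be a loose vertex with cluster $K$, and let $ab\in F'$. The vertex $b$ was not deleted in an earlier step than $a$, since $ab$ would then have been discarded. Nor was $ab$ discarded when $a$ was deleted, so $b\in K$. If $b$ is loose, it is deleted together with $a$. Hence a path as described either has at most one edge or lies in a single cluster. In the second case its ends are joined through the pivot.

\emph{The set $F'$ can be hidden from each $x\in\I$.}
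A violation of (i) or (ii) in Proposition~\ref{prop:test} would give an $x$-conflict of at most two edges inside $F$, and $F$ contains none. To verify (iii), call $a\in N(x)$ \emph{early} if there is an edge of $F$ such that $a\to x$ in every DAG hiding that edge from $\{x\}$. Call $a$ \emph{late} if there are at most two edges of $F$ such that $x\to a$ in every DAG hiding them from $\{x\}$. By Corollary~\ref{cor:single}, pulled vertices are early and pushed vertices are late.

Every $a\in N(x)$ that is not loose is early or late. Indeed, take $ab,ac\in F$ with $b,c$ distinct and nonadjacent. Neither $b$ nor $c$ equals $x$. If one of them, say $b$, is not adjacent to $x$, then hiding $ab$ requires $a\to x$ by (E2), so $a$ is early. Otherwise, suppose that both edges are hidden and $a\to x$. Then (E1) gives the v-structure $b\to x\leftarrow c$. So $a$ is late.

Suppose that a path in $F'$ violates (iii). Take a shortest subpath that joins an early vertex $a$ to a late vertex $b$, allowing $a=b$. Its interior vertices are neither early nor late, so they are loose. Thus $a$ and $b$ are joined by a path of at most two $F$-edges. Add to this path the edge that makes $a$ early and the at most two edges that make $b$ late. A DAG hiding these at most five edges from $\{x\}$ would have $a\to x\to b$ with $a$ and $b$ in one chain component, contradicting (E1). So they form an $x$-conflict inside $F$, which is impossible. This proves (iii).

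By Proposition~\ref{prop:helly}, some $D$ hides $F'$ from $\I$. Each cluster is connected by $F'$-edges, so it lies in one chain component of $(\I,D)$. Hence the edges of $Y$ are unresolved too. Every resolved edge is therefore in $X\setminus Y$ or discarded, and
\[
g_W(\I)\le|R(\I,D)|\le|X|-|Y|+2|Y|\le2|X|.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:gain}
For every chordal graph and every budget, Algorithm~\ref{alg:pack} runs in polynomial time and returns a design with
\[
g_W(\I)\ \ge\ \frac{1-1/\ee}{10}\,g_W^*\ \ge\ \frac{g_W^*}{16}.
\]
\end{theorem}
\begin{proof}
Each family $\mathcal{C}_t(x)$ is found by one pass over the sets of at most five edges, using Proposition~\ref{prop:test}. So the running time is polynomial.

Let $\nu_t$ be the number of conflicts selected in the first $t$ rounds. These conflicts are edge-disjoint, and for every $D\in\D$ each of them contains an edge of $R(\I,D)$. Hence $g_W(\I)\ge\nu_m$.

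Let $\I^*$ be optimal and fix a round $t$. Let $X$ consist of $E\setminus E_{t-1}$ and the edges of the conflicts in $\mathcal{C}_t(x)$ for all $x\in\I^*$. By maximality of these families, $X$ meets every $x$-conflict with $x\in\I^*$. By the choice of $x_t$, we have $|X|\le5\nu_{t-1}+5m(\nu_t-\nu_{t-1})$. Lemma~\ref{lem:pivot} now gives
\[
\frac{g_W^*}{10}-\nu_t\le\Big(1-\frac1m\Big)\Big(\frac{g_W^*}{10}-\nu_{t-1}\Big).
\]
This is the greedy recurrence of \citet{nwf}. Iterating it from $\nu_0=0$ yields $\nu_m\ge(1-1/\ee)g_W^*/10$.
\end{proof}

\section{Hardness Results}\label{sec:hard}

We finally show that some restriction on $G$ is needed in Theorem~\ref{thm:main}, and that Theorem~\ref{thm:gain} cannot be strengthened to an approximation scheme.

\begin{theorem}\label{thm:hard}
Fix $\delta\in(0,\frac12)$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm achieves any of the following on all chordal graphs:
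\begin{itemize}
\item[(a)] $g_W(\I)\ge(1-1/\ee+\delta)\,g_W^*$;
\item[(b)] $L_W(\I)\le n^{1/2-\delta}L_W^*$;
\item[(c)] $L_P(\I)\le n^{1/2-\delta}L_P^*$, where $P$ is uniform.
\end{itemize}
\end{theorem}
\begin{proof}
Take $p\ge2$ sets whose union has $q\ge1$ elements, a budget $m\le p$, and an integer $t\ge2m$. Form a clique $K$ with one vertex for each set. For each element add $t$ \emph{hubs}, each adjacent to the sets containing that element. Attach $t$ new leaves to every hub. The resulting graph is chordal, with $n=p+qt(t+1)$. A hub and its leaves form a \emph{star}. Given $\I$, call a star \emph{clean} if it avoids $\I$. Call an element \emph{covered} if it belongs to a set in $\I\cap K$, and let $\mathrm{cov}(\I)$ be the number of covered elements.

Hubs are pairwise nonadjacent, so in any $D\in\D$ each vertex of $\I\cap K$ has at most one hub as a parent. Thus all but at most $m$ hubs of covered elements have a parent in $\I\cap K$. By (E2), the leaf edges of those hubs are resolved. So, for every $D$,
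\begin{equation}\label{eq:cover}
\text{at least } t^2\mathrm{cov}(\I)-mt \text{ leaf edges are resolved.}
\end{equation}

(a) Consider the DAG that orders $K\setminus\I$ first, then $K\cap\I$, then the hubs, then the leaves. It belongs to $\D$. By Lemma~\ref{lem:local}, it hides all clean stars of uncovered elements. At most $m$ stars are not clean, and at most $p^2+pqt$ edges are not leaf edges. Together with \eqref{eq:cover}, this gives
\[
\big|g_W(\I)-t^2\mathrm{cov}(\I)\big|\le p^2+pqt+mt .
\]
Choose $t$ polynomially large so that the right side is at most $\delta t^2/4$. Since the optimal coverage is at least one, a design as in (a) covers at least $1-1/\ee+\delta/2$ times as many elements as the best $m$ sets. Achieving this ratio is NP-hard \citep{feige}.

(b), (c) Let the sets and the elements be the vertices and the edges of an instance of Vertex Cover. Then $q\le p^2/2$, and every hub has two neighbors in $K$. If there is a vertex cover of size at most $m$, then \eqref{eq:cover} gives
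\[
L_P^*\le L_W^*\le p^2+2qt+mt\le3p^2t .
\]
Suppose now that there is none. We first bound $|\D|$. Call a hub \emph{special} in $D$ if it has a child in $K$. Let $y\to a$ be such an edge, and let $b$ be the other neighbor of the hub $y$ in $K$. Since $\Pa(a)$ is a clique, $\Pa(a)\subseteq\{y,b\}$. Every other hub has a neighbor in $K\setminus\{b\}$, so it is a descendant of $a$ by Lemma~\ref{lem:desc}. Two special hubs would thus be descendants of each other, so there is at most one.

A hub that is not special has both its neighbors in $K$ as parents, and hence all its leaves as children. For a special hub, there are at most three ways to orient its edges to $K$, and at most one of its leaves is a parent. Therefore
\[
|\D|\le p!\,\big(1+3qt(t+1)\big)\le4qt(t+1)\,p!.
\]

Fix any design $\I$. It leaves some element uncovered, with ends $a,b\in K\setminus\I$, and at least $t/2$ stars of this element are clean. Choose a vertex of one of these stars. Order this vertex first, then its hub if the vertex is a leaf, then $a$ and $b$, then the rest of $K$ in any order, then the remaining hubs, and finally the remaining leaves. The earlier neighbors of every vertex form a clique, so this gives at least $\frac t2(t+1)(p-2)!$ distinct members of $\D$. By Lemma~\ref{lem:local}, each of them hides all clean stars of the uncovered element, which have at least $t^2/2$ edges in total. Hence
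\[
L_W(\I)\ge L_P(\I)\ge\frac{1}{8qp^2}\cdot\frac{t^2}{2}\ge\frac{t^2}{8p^4}.
\]

The two cases are separated by a factor $t/(24p^6)$. Take $t=p^{\lceil7/\delta\rceil}$, so that $t^{2\delta}\ge p^{14}>48p^7$. Since $n\le2p^2t^2$, we have $n^{1/2-\delta}\le2p\,t^{1-2\delta}<t/(24p^6)$. An algorithm as in (b) or (c) would therefore return a design of loss below $t^2/(8p^4)$ whenever a vertex cover of size at most $m$ exists. Our lower bound used only that $\I$ leaves an element uncovered, so $\I\cap K$ would then be such a cover. This would decide Vertex Cover in polynomial time.
\end{proof}

\section{Conclusion}

We showed that budgeted experiment design does not need a tree-like structure. When the clique number is bounded, the minimax loss can be minimized exactly and the Bayesian loss to any relative accuracy. On arbitrary structures, neither loss has a ratio independent of the order of the graph unless $\mathrm{P}=\mathrm{NP}$, but the worst-case gain does. Our results are theoretical: the exponent in Theorem~\ref{thm:main} grows quickly with $\omega$, and we have not evaluated the algorithms on data. We leave open the best ratio for the worst-case gain, which lies between $1/16$ and $1-1/\ee$, and whether the ratio $1-1/\ee$ for the average gain can be improved when the clique number is unbounded.

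\begin{thebibliography}{99}\small

\bibitem[Ailon et~al.(2008)]{acn}
N.~Ailon, M.~Charikar, and A.~Newman. Aggregating inconsistent information: ranking and clustering. \emph{Journal of the ACM}, 55(5), 2008.

\bibitem[Arnborg et~al.(1991)]{als}
S.~Arnborg, J.~Lagergren, and D.~Seese. Easy problems for tree-decomposable graphs. \emph{Journal of Algorithms}, 12(2), 1991.

\bibitem[Balmaseda et~al.(2024)]{bxcv}
V.~Balmaseda, Y.~Xu, Y.~Cao, and N.~Veldt. Combinatorial approximations for cluster deletion: simpler, faster, and better. arXiv:2404.16131, 2024.

\bibitem[Bodlaender and Hagerup(1998)]{bh98}
H.~L. Bodlaender and T.~Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. \emph{SIAM Journal on Computing}, 27(6), 1998.

\bibitem[Choo and Shiragur(2023)]{cs23}
D.~Choo and K.~Shiragur. Subset verification and search algorithms for causal DAGs. arXiv:2301.03180, 2023.

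\bibitem[Di~Summa et~al.(2011)]{disumma}
M.~Di~Summa, A.~Grosso, and M.~Locatelli. Complexity of the critical node problem over trees. \emph{Computers \& Operations Research}, 38(12), 2011.

\bibitem[Eberhardt et~al.(2005)]{egs05}
F.~Eberhardt, C.~Glymour, and R.~Scheines. On the number of experiments sufficient and in the worst case necessary to identify all causal relations among $N$ variables. In \emph{UAI}, 2005.

\bibitem[Feige(1998)]{feige}
U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45(4), 1998.

\bibitem[Ghassami et~al.(2017)]{gsk17}
A.~Ghassami, S.~Salehkaleybar, and N.~Kiyavash. Optimal experiment design for causal discovery from fixed number of experiments. arXiv:1702.08567, 2017.

\bibitem[Ghassami et~al.(2018)]{gskb18}
A.~Ghassami, S.~Salehkaleybar, N.~Kiyavash, and E.~Bareinboim. Budgeted experiment design for causal structure learning. In \emph{ICML}, 2018.

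\bibitem[Ghassami et~al.(2019)]{gsk19}
A.~Ghassami, S.~Salehkaleybar, and N.~Kiyavash. Interventional experiment design for causal structure learning. arXiv:1910.05651, 2019.

\bibitem[Hauser and B\"uhlmann(2012)]{hb12}
A.~Hauser and P.~B\"uhlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. \emph{Journal of Machine Learning Research}, 13, 2012.

\bibitem[Hauser and B\"uhlmann(2014)]{hb14}
A.~Hauser and P.~B\"uhlmann. Two optimal strategies for active learning of causal models from interventional data. \emph{International Journal of Approximate Reasoning}, 55(4), 2014.

\bibitem[Ibarra and Kim(1975)]{ik75}
O.~H. Ibarra and C.~E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. \emph{Journal of the ACM}, 22(4), 1975.

\bibitem[Lampis(2014)]{lampis}
M.~Lampis. Parameterized approximation schemes using graph widths. In \emph{ICALP}, 2014.

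\bibitem[Lindgren et~al.(2018)]{lkdv18}
E.~M. Lindgren, M.~Kocaoglu, A.~G. Dimakis, and S.~Vishwanath. Experimental design for cost-aware learning of causal graphs. In \emph{NeurIPS}, 2018.

\bibitem[Nemhauser et~al.(1978)]{nwf}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher. An analysis of approximations for maximizing submodular set functions~I. \emph{Mathematical Programming}, 14, 1978.

\bibitem[Rose et~al.(1976)]{rtl}
D.~J. Rose, R.~E. Tarjan, and G.~S. Lueker. Algorithmic aspects of vertex elimination on graphs. \emph{SIAM Journal on Computing}, 5(2), 1976.

\bibitem[Shanmugam et~al.(2015)]{skdv15}
K.~Shanmugam, M.~Kocaoglu, A.~G. Dimakis, and S.~Vishwanath. Learning causal graphs with small interventions. In \emph{NIPS}, 2015.

\bibitem[Veldt(2022)]{veldt}
N.~Veldt. Correlation clustering via strong triadic closure labeling: fast approximation algorithms and practical lower bounds. In \emph{ICML}, 2022.

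\bibitem[Wien\"obst et~al.(2022)]{wbl}
M.~Wien\"obst, M.~Bannach, and M.~Li\'skiewicz. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs with applications. arXiv:2205.02654, 2022.

\end{thebibliography}

\end{document}
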